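# A Fourth-Root Barrier for Maximizing Robust Log-Likelihoods of Poisson Event Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event streams are often clustered by fitting a mixture of point processes, and a common defence against outliers is to maximize a robust summary of the per-stream log-likelihoods. For Poisson streams with $L$ periods and outlier fraction $\eta$, Zhang, Fang and Yu (2024) state that a Catoni summary has contamination error $\sqrt{\eta/L}$. We show that the relevant scale is $L^{-1/4}$. We fix the spline basis and $\eta\in(0,1/2)$, let $L\to\infty$, and assume that the class log-intensities and the constant function are linearly independent.

For any number of classes, consider a criterion that sees only the law of the log-likelihood values and event count at the candidate parameter. If it must tolerate a perturbation of size $L^{-A}$ in this law, then its worst-case error is at least $c\sqrt\eta\,L^{-1/4}$, however large $A$ is. For small $\eta$, this order is attained locally.

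For one class, a symmetric monotone criterion, and $N\to\infty$ streams with $\log N=o(\sqrt L)$, no perturbation is needed. In that case we find the optimal constant exactly, and the median attains it. We also find the exact asymptotic error of the one-class Catoni criterion, which disproves the stated bound.

## 1 Introduction

Viewing logs, listening histories and medical records are collections of time-stamped events, with one stream per individual. Such streams are commonly grouped by fitting a mixture of temporal point processes (Xu and Zha, 2017). Some streams belong to no group, so the fit has to resist outliers.

A widespread remedy is to compute the loss of each observation and replace the average by a robust summary. Examples include trimmed likelihoods (Neykov et al., 2007), density power divergences (Basu et al., 1998), and the estimator of Catoni (2012) applied to losses (Brownlees et al., 2015). Zhang, Fang and Yu (2024), hereafter ZFY, bring this approach to event streams. Given $N$ streams of $L$ periods each, they maximize a Catoni mean of log-likelihoods inside an EM algorithm. Their Corollary 1 states the error bound $\sqrt{\log N/(NL)+\eta/L}$.

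This raises the question of what the best choice of summary can achieve. A parameter error $\delta$ lowers the expected log-likelihood per period by about $\delta^2$. Outliers can move a summary such as the median by about $\eta/\sqrt L$. These balance at $\delta\asymp\sqrt\eta\,L^{-1/4}$, which for large $L$ is worse than fitting a single clean stream. The calculation does not exclude a cleverer criterion, which might adapt its scale, use several classes jointly, or check the shape of the distribution of the values.

In this work we show that these refinements do not change the order. All results concern Poisson inliers without time shifts, a fixed basis, fixed $\eta$ and large $L$, under the independence condition in Assumption 1. The contributions are as follows.

(a) For any number of classes, we construct two contaminated mixtures whose parameters are of order $\sqrt\eta\,L^{-1/4}$ apart. At every nearby candidate parameter, their laws of log-likelihood values agree to within any power of $1/L$. This gives a lower bound for every criterion of these laws that tolerates errors of that size. For small $\eta$, a median criterion matches the bound on a fixed neighborhood of the parameter.

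(b) For one class and symmetric monotone criteria computed from the sample, with $N\to\infty$ and $\log N=o(\sqrt L)$, the best worst-case error in Fisher norm near an intensity $\lambda$ is asymptotically
$$
2\Big(\int\lambda\log^2\lambda\Big)^{1/4}\Big\{\Phi^{-1}\Big(\frac1{2(1-\eta)}\Big)\Big\}^{1/2}L^{-1/4},
$$
where $\Phi$ is the standard normal distribution function.

(c) For one class, we compute the asymptotic worst-case error of the ZFY objective. We also give outliers for which it has no stationary point within $c(\eta/L)^{1/4}$ of the truth, so a good initialization does not restore the stated rate.

Section 2 describes the model and earlier work, and Section 3 constructs the outliers. Section 4 states the main results, Section 5 applies them to the ZFY algorithm, and Section 6 concludes. Proofs are in the supplementary sections.

## 2 Preliminary

### 2.1 Data Format

Let $\kappa_1,\dots,\kappa_H$ be the periodic cubic B-splines on $[0,T]$. They are $C^2$, nonnegative, linearly independent, and sum to one. For $B=(b_l)\in\mathbb R^H$ put $\lambda_B=\sum_l b_l\kappa_l$. The parameter space is $\Theta=[\tau,\Omega]^H$ with $0<\tau<\Omega$. Unmarked integrals of functions of time are over $[0,T]$.

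We record event times modulo $T$. An inlier stream $S=(t_1,\dots,t_M)$ with intensity $\lambda$ is then a Poisson process of intensity $L\lambda$, and we write $P_\lambda$ for its law. The log-likelihood per period and its mean under $\lambda_{B^0}$ are
$$
\ell(B;S)=\frac1L\sum_i\log\lambda_B(t_i)-\int\lambda_B,\qquad 
\mu(B^0,B)=\int(\lambda_{B^0}\log\lambda_B-\lambda_B).
$$
By Taylor's formula,
$$
\Delta(B^0,B):=\mu(B^0,B^0)-\mu(B^0,B)\ge c\|B-B^0\|^2\quad\text{on }\Theta. \tag{1}
$$

With $K$ classes, fixed weights $\pi_k>0$ and true parameter $\mathbf B^0=(B^0_1,\dots,B^0_K)$, the contaminated law is
$$
P=(1-\eta)\sum_k\pi_kP_{\lambda_{B_k^0}}+\eta Q, \tag{2}
$$
where $Q$ is an arbitrary law on streams.

### 2.2 Robustness

Huber (1964) showed that the median has minimax bias for a contaminated normal location. In regression, Martin et al. (1989) and Yohai and Zamar (1993) found the minimax bias in classes of estimators that respect the stochastic order of absolute residuals. This is the closest earlier work. Theorem 2 below uses Huber's constant and adapts their ordering idea. Theorem 1 assumes no ordering and requires a different argument.

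For minimizers of robust risk estimates, Lecué et al. (2018) prove slow rates and note that their method does not give fast ones. Mathieu and Minsker (2019) obtain faster upper bounds for M-estimates of block-averaged losses. Their criterion has the form (7) below, with streams playing the role of blocks.

Streams can also be viewed as untrusted batches. For discrete distributions, unrestricted estimators achieve contamination error of order $\eta/\sqrt L$ (Qiao and Valiant, 2018). Tian et al. (2026) show that several penalized and outlier-screening methods lose a factor $\sqrt d$ against this rate in a $d$-dimensional Gaussian model. The loss found here occurs in fixed dimension and changes the exponent of $L$.

### 2.3 Criteria Based on Likelihood Values

For a candidate $\mathbf B=(B_1,\dots,B_K)$, define
$$
g_{\mathbf B}=(1,\log\lambda_{B_1},\dots,\log\lambda_{B_K}),\qquad Y_{\mathbf B}(S)=\sum_i g_{\mathbf B}(t_i)\in\mathbb R^{K+1}.
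$$
This vector records the event count and the $K$ log-likelihoods. Let $F_{\mathbf B}$ be its law under (2).

A *value criterion* is any extended real function $\mathcal C(\mathbf B,F)$ of a parameter and a law on $\mathbb R^{K+1}$. It may depend on $L$, $\eta$ and the weights. The mixture likelihood, its trimmed versions, and density power divergences relative to a homogeneous Poisson process are examples. So is the sum of the classwise Catoni means, with class posteriors evaluated at $\mathbf B$.

A function of the parameter *locates* the truth within $r$ if some point at distance less than $r$ from the truth has a strictly larger value than every point at distance at least $r$. When the maximum is attained, this says that all maximizers are within $r$.

Let $d_P$ be the Prokhorov distance and let $\mathcal U\subset\Theta^K$. A value criterion is *$r$-accurate on $\mathcal U$ with tolerance $\alpha$* if $\mathbf B\mapsto\mathcal C(\mathbf B,\tilde F_{\mathbf B})$, restricted to $\mathcal U$, locates the truth within $r$ for every truth in $\mathcal U$, every $Q$, and every family with $\sup_{\mathbf B}d_P(\tilde F_{\mathbf B},F_{\mathbf B})\le\alpha$. As in the statistical query model (Kearns, 1998), the tolerance represents sampling and rounding errors.

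For $K=1$ we also study criteria computed from a sample. The sample consists of $\lfloor\eta N\rfloor$ arbitrary streams and $N-\lfloor\eta N\rfloor$ independent inliers. A *monotone criterion* is a function
$$
\mathcal C\big(B;\ell(B;S_1),\dots,\ell(B;S_N)\big)
$$
that is symmetric and nondecreasing in its last $N$ arguments. Its dependence on $B$, $L$ and $N$ is unrestricted.

## 3 Construction of Outlier Streams

### 3.1 A Hidden Direction

Fix $\mathbf B^*$, and write $g_*=g_{\mathbf B^*}$, $\lambda=\lambda_{B_1^*}$ and $p=K+1$.

**Assumption 1.** The point $\mathbf B^*$ is interior to $\Theta^K$, $H\ge K+2$, and the $p$ coordinates of $g_*$ are linearly independent functions.

For $K=1$, the independence condition says that the intensity is not constant. We call $(\kappa_l)$, $\Theta$, $(\pi_k)$ and $\mathbf B^*$ *the model*.

Since $H>p$, there is a unit vector $v$ such that $h=\lambda_v$ satisfies $\int hg_*=0$. Moving the first class along $h$ leaves the mean of $Y_{\mathbf B^*}$ unchanged. Let $\mathbf B^\pm$ be obtained from $\mathbf B^*$ by replacing $B_1^*$ with $B_1^*\pm\delta v$.

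### 3.2 Matching the Laws of the Values

Candidates near $\mathbf B^*$ project a stream onto almost parallel directions. As in limited-angle tomography (Natterer, 1986), such projections have poor resolution in the transverse direction $h$. We can therefore blur the difference of the two inlier laws along $h$ and barely change what the candidates see. The blurred difference has small mass, so outliers can cancel it. We use a standard dyadic decomposition to choose the amount of blurring at each frequency.

Put $f=(\int g_*g_*^\top)^{-1}g_*$, so that $\int fg_*^\top=I$. Choose $s_0>0$ such that
$$
|a\cdot f+sh|\le\lambda/4\qquad\text{whenever } |a|_\infty\le s_0,\ |s|\le2s_0, \tag{3}
$$
and write $P_{a,s}=P_{\lambda+a\cdot f+sh}$.

Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $(-2,2)$. Let $\omega$ be the real even Schwartz function with $\int_{\mathbb R}\omega(s)e^{isx}ds=\chi(x)$. Set $\omega_R(s)=R\omega(Rs)$ and $\omega_R^{\otimes}(a)=\prod_i\omega_R(a_i)$. With $C_0$ from Lemma 1 below, define
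$$
R_j=2^j\sqrt L,\qquad R_j'=2C_0\delta R_j,\qquad q_0=\omega^\otimes_{R_0},\qquad q_j=\omega^\otimes_{R_j}-\omega^\otimes_{R_{j-1}}\quad(j\ge1).
$$
The blurred difference is the signed measure
$$
\nu=\sum_{j\ge0}\nu_j,\qquad 
\nu_j=\int_{|a|_\infty\le s_0}\int_{|s|\le s_0}q_j(a)\,\omega_{R_j'}(s)\,(P_{a,s+\delta}-P_{a,s-\delta})\,ds\,da. \tag{4}
$$
As in the usual two-point argument for contamination (Chen et al., 2018), the positive and negative parts of $\nu$ supply the outliers.

**Proposition 1.** Under Assumption 1 there is $c_*>0$, depending only on the model, with the following property. Fix $\eta\in(0,1/2)$ and $A>0$, and put $\delta=c_*\sqrt\eta\,L^{-1/4}$. For all large $L$ there are outlier laws $Q^\pm$ such that the mixtures (2) built from $(\mathbf B^\pm,Q^\pm)$ satisfy
$$
\sup_{\|\mathbf B-\mathbf B^*\|\le2\delta}d_P(F^+_{\mathbf B},F^-_{\mathbf B})\le L^{-A}.
$$

Since $L\delta^2\to\infty$, one clean stream from the first class distinguishes $\mathbf B^+$ from $\mathbf B^-$. The information is lost in passing to likelihood values.

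## 4 Theoretical results

We begin with arbitrary value criteria and any number of classes.

**Theorem 1.** Suppose Assumption 1 holds, and let $\mathcal U\subset\Theta^K$ be a fixed ball centered at $\mathbf B^*$.

(i) For every $\eta\in(0,1/2)$, every $A>0$ and all large $L$, no value criterion is $c_*\sqrt\eta\,L^{-1/4}$-accurate on $\mathcal U$ with tolerance $L^{-A}$.

(ii) If $\mathcal U$ is small enough, there are $\eta_0,C>0$ and a value criterion with the following property. For every $\eta\in(0,\eta_0]$, every sequence $\alpha_L\to0$ and all large $L$, it is $C\sqrt\eta\,L^{-1/4}$-accurate on $\mathcal U$ with tolerance $\alpha_L$.

Part (i) requires no monotonicity, continuity or equivariance. It does use the tolerance, so it is not a statement about exact maximizers of arbitrary sample criteria. The next theorem removes the tolerance for monotone criteria and identifies the constant.

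In the rest of this section $K=1$, criteria are maximized over $\Theta$, and distances are measured in the Fisher norm $\|u\|_*^2=\int\lambda_u^2/\lambda$. Put
$$
\sigma^2=\int\lambda\log^2\lambda,\qquad \beta_*=\sigma\,\Phi^{-1}\Big(\frac1{2(1-\eta)}\Big). \tag{5}
$$
When $B^0$ and $B$ both tend to $B^*$,
$$
\Delta(B^0,B)=\big(\tfrac12+o(1)\big)\|B-B^0\|_*^2. \tag{6}
$$

**Theorem 2.** Suppose Assumption 1 holds with $K=1$, and fix $\eta\in(0,1/2)$. Let $L,N\to\infty$ with $\log N=o(\sqrt L)$. For every sequence of monotone criteria and every $R<2\sqrt{\beta_*}$, there are truths $B^0=B^*+O(L^{-1/4})$ and deterministic outliers for which the probability of locating $B^0$ within $RL^{-1/4}$ tends to zero.

To see that the constant is sharp, let $\phi$ be odd, nondecreasing and bounded, with $\phi_\infty=\sup\phi>0$. Consider the monotone criterion
$$
\hat\mu_\phi(B)=\sup\Big\{m:\sum_{n=1}^N\phi\big(\rho\{\ell(B;S_n)-m\}\big)\ge0\Big\}. \tag{7}
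$$
Suppose $\rho/\sqrt L\to\rho_0\in(0,\infty)$. With $Z$ standard normal, let $\beta_\phi$ be the unique solution of
$$
(1-\eta)\,\mathbb E\,\phi\big(\rho_0(\beta+\sigma Z)\big)=\eta\,\phi_\infty. \tag{8}
$$

**Theorem 3.** Suppose Assumption 1 holds with $K=1$, and fix $\eta\in(0,1/2)$. Let $L,N\to\infty$ and $\rho/\sqrt L\to\rho_0\in(0,\infty)$.

(i) If $R>2\sqrt{\beta_\phi}$, then for all truths $B^0\to B^*$ and all outliers, $\hat\mu_\phi$ locates $B^0$ within $RL^{-1/4}$ with probability tending to one.

(ii) If $R<2\sqrt{\beta_\phi}$, this probability tends to zero for $B^0=B^*$ and suitable deterministic outliers.

For $\phi=\operatorname{sign}$, criterion (7) is a median and (8) gives $\beta_\phi=\beta_*$. Hence, in the regime of Theorem 2, the maximizer of the median log-likelihood is asymptotically optimal among all monotone criteria, for every $\eta\in(0,1/2)$ at once.

Other estimators do better. For $K=1$, the median across streams of $L^{-1}\sum_i\kappa_l(t_i)$ is within $O_P(L^{-1/2})$ of $\int\kappa_l\lambda_{B^0}$. Inverting the Gram matrix of the basis then estimates $B^0$ at rate $L^{-1/2}$.

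## 5 Application to the Catoni-Weighted Algorithm

For $K=1$ all class posteriors equal one, and the ZFY objective is (7). Their influence function is smooth, with $\phi_\infty=1.5+\log5$, $0\le\phi'\le1$, and $\phi'\ge0.6$ on $[-2,2]$.

Their Corollary 1 takes $\rho=\sqrt{L(\log N/N+\eta)}$, so $\rho_0=\sqrt\eta$. By Theorem 3, the worst-case error of the maximizer is asymptotically $2\sqrt{\beta_\phi}\,L^{-1/4}$. Since $\phi'(0)=1$, equation (8) gives $\beta_\phi\sim\phi_\infty\sqrt\eta$ as $\eta\to0$. For small $\eta$ the error is therefore about
$$
3.53\,(\eta/L)^{1/4}.
$$
Their algorithm takes gradient steps from a good initial point, so one might hope that it finds a better local maximum. The following theorem rules this out.

**Theorem 4.** Suppose Assumption 1 holds with $K=1$, the truth is $B^*$, and $\phi$ is the ZFY influence function. Fix $\eta\in(0,1/2)$ and let $L,N,\rho\to\infty$ with $\rho=O(\sqrt L)$. There is $c'>0$, depending only on the model, such that for $r=c'\sqrt{\eta/\rho}$ and suitable deterministic outliers, with probability tending to one,
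$$
\|\nabla\hat\mu_\phi(B)\|\ge r\qquad\text{for all }\|B-B^*\|\le r.
$$

With their tuning, $r\sim c'(\eta/L)^{1/4}$. Take a learning rate of constant order and a stopping threshold $L^{-1/2}$. The algorithm then cannot stop within $r/2$ of the truth, while their Corollary 1 asserts an error of $O_P(L^{-1/2})$. For small fixed $\eta$ the example meets their hypotheses on the data, so the corollary fails as stated in the May 2024 version. Their proof bounds the outliers' contribution to the gradient by $O(\eta/\rho)$. However, a log-likelihood within $1/\rho$ of the center does not force a gradient of order $1/\rho$.

## 6 Conclusion

For the two families of criteria studied here, the best worst-case error has order $L^{-1/4}$. The lower bounds do not apply to methods that robustify gradients or per-stream loss differences, such as the min-max approach of Audibert and Catoni (2011).

Three questions remain open. (i) We have not determined the optimal constant in Theorem 1. (ii) We do not know whether its tolerance can be set to zero. (iii) Our results do not cover the regime in which $\eta\sqrt L$ stays bounded.

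---

# Supplementary

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the model and may change from line to line. We write $\|\nu\|_{TV}$ for the total mass of $|\nu|$.

## 7 Proof of Proposition 1

**Overview.** We show that $\nu$ has mass $O(\delta^2\sqrt L)$. We then show that the images of $\nu$ and $P_{0,\delta}-P_{0,-\delta}$ under $Y_{\mathbf B}$ have almost the same Fourier transform.

Fix $\mathbf B$ with $\|\mathbf B-\mathbf B^*\|\le2\delta$, and fix $\xi=(\xi_0,\dots,\xi_K)\in\mathbb R^p$. For a scalar or vector function $u$, put
$$
z_u=L\int(e^{i\xi\cdot g_{\mathbf B}}-1)u.
$$
By Campbell's formula, the characteristic function of $Y_{\mathbf B}$ under $P_{a,s}$ is $\exp(z_\lambda+a\cdot z_f+sz_h)$. Write
$$
z_f=y+ix,\qquad z_h=y'+ix',\qquad D=-\operatorname{Re}z_\lambda=L\int(1-\cos\xi\cdot g_{\mathbf B})\lambda.
$$
Since $1-\cos\ge0$, condition (3) gives
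$$
s_0|y|_1\le D/4,\qquad s_0|y'|\le D/8. \tag{9}
$$

**Lemma 1.** There are $C_0,c_0>0$ such that, for all small $\delta$ and all $\mathbf B,\xi$ as above, either $|x'|\le C_0\delta|x|_\infty$ or $D\ge c_0L\delta$.

**Proof of Lemma 1.** All quantities are $2\pi$-periodic in $\xi_0$, so assume $|\xi_0|\le\pi$. Choose $c_1$ so that $|\xi|\le c_1$ implies $|\xi\cdot g_{\mathbf B}|\le1$. There are four ranges.

If $|\xi|\le\sqrt\delta$, then $\sin\xi\cdot g_{\mathbf B}=\xi\cdot g_*+O(\delta|\xi|)$ uniformly in time. The definitions of $f$ and $h$ give $x=L\xi+O(L\delta|\xi|)$ and $x'=O(L\delta|\xi|)$. This is the first alternative.

If $\sqrt\delta\le|\xi|\le c_1$, linear independence gives
$$
D\ge\frac L3\int(\xi\cdot g_{\mathbf B})^2\lambda\ge cL|\xi|^2\ge cL\delta.
$$

For large $|\xi|$, write $\xi=(\xi_0,r\theta)$ with $|\theta|=1$, and let $u=\sum_k\theta_k\log\lambda_{B_k}$. At $\mathbf B^*$, the derivative $u'$ is not identically zero for any $\theta$. By compactness and equicontinuity, for small $\delta$ there is an interval $I$ of length $c$ on which $|u'|\ge c$, with $c$ independent of $\theta$ and $\mathbf B$. As $u''$ is bounded, integration by parts gives $|\int_Ie^{iru}|\le C/r$. Hence $D\ge L\tau(c-C/r)$, which is at least a constant multiple of $L$ once $|\xi|\ge C_1$, for a suitable $C_1$.

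Finally, on the compact range $c_1\le|\xi|\le C_1$, the function $D/L$ is continuous in $(\xi,\mathbf B)$. It is positive at $\mathbf B^*$. Indeed, if it vanished, $\xi\cdot g_*$ would be a constant in $2\pi\mathbb Z$, and Assumption 1 together with $|\xi_0|\le\pi$ would force $\xi=0$. Thus $D\ge cL$ for small $\delta$. ∎

**Lemma 2.** Let $d\in\{1,p\}$, $m\ge1$, $R\ge1$ and $x,y\in\mathbb R^d$. The integral
$$
\int_{[-s_0,s_0]^d}\omega_R^\otimes(a)\,e^{a\cdot(y+ix)}da
$$
is within $C_mR^{-m}(1+|y|)^me^{s_0|y|_1}$ of one if $|x|_\infty\le R$, and within the same distance of zero if $|x|_\infty\ge2R$.

**Proof of Lemma 2.** We have $\int_{\mathbb R^d}|\omega_R^\otimes(a)||a|^mda\le C_mR^{-m}$. Replace $e^{a\cdot y}$ by its Taylor polynomial of degree $m-1$. On the cube, the remainder is at most $|a|^m|y|^me^{s_0|y|_1}$. Next extend the integral to $\mathbb R^d$. Outside the cube, the polynomial is at most $C_m(1+|y|)^m|a|^m$ in absolute value. Both changes cost at most the stated error.

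The resulting integral equals
$$
\sum_{j<m}\frac1{j!}(-iy\cdot\nabla_x)^j\prod_i\chi(x_i/R).
$$
In both regions of $x$, every derivative of positive order of the product vanishes. Its value is one in the first region and zero in the second. ∎

**Lemma 3.** For $\delta\le s_0$, we have $\|\nu_j\|_{TV}\le C2^{-j}\delta^2\sqrt L$.

**Proof of Lemma 3.** Let $p_t$ be the density of $P_{ta,s}$ for $|t|\le1$, and let $\lambda_t=\lambda+ta\cdot f+sh$. Under $p_t$, both $(\partial_t\log p_t)^2$ and $|\partial_t^2\log p_t|$ have mean $L\int(a\cdot f)^2/\lambda_t$. Therefore $\|\partial_t^2p_t\|_1\le CL|a|^2$, and
$$
\|P_{a,s}+P_{-a,s}-2P_{0,s}\|_{TV}\le CL|a|^2.
$$

Put $V_{j,s}=\int_{|a|_\infty\le s_0}q_j(a)P_{a,s}\,da$. For $j\ge1$, the function $q_j$ is even and has integral zero on $\mathbb R^p$. Its integral over the cube is thus at most $s_0^{-2}\int_{\mathbb R^p}|q_j||a|^2$ in absolute value. Symmetrizing in $a$ gives
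$$
\|V_{j,s}\|_{TV}\le CL\int_{\mathbb R^p}|q_j(a)||a|^2da\le C4^{-j}\qquad(|s|\le2s_0).
$$
The bound $C4^{-j}$ is immediate for $j=0$.

Let $\bar\omega_j=\omega_{R_j'}\mathbf 1_{[-s_0,s_0]}$. Then
$$
\nu_j=\int_{\mathbb R}\{\bar\omega_j(s-\delta)-\bar\omega_j(s+\delta)\}V_{j,s}\,ds.
$$
The function $\bar\omega_j$ has variation at most $CR_j'$, so the expression in braces has $L^1$ norm at most $C\delta R_j'$. Hence $\|\nu_j\|_{TV}\le C\delta R_j'4^{-j}\le C2^{-j}\delta^2\sqrt L$. ∎

**Proof of Proposition 1.**

*Outlier laws.* By Lemma 3, $\|\nu\|_{TV}\le Cc_*^2\eta$. Choose $c_*$ so that this is at most $\eta$. Since $\nu$ has total mass zero, its positive and negative parts $\nu^+$ and $\nu^-$ each have mass $\|\nu\|_{TV}/2$. With $w=(1-\eta)\pi_1/\eta$, set
$$
Q^\pm=w\nu^\mp+\big(1-w\|\nu\|_{TV}/2\big)P_\lambda.
$$
These are probability laws, and the two mixtures satisfy
$$
P^+-P^-=(1-\eta)\pi_1\,(P_{0,\delta}-P_{0,-\delta}-\nu). \tag{10}
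$$

*Fourier transforms.* Take $L$ large enough that $\delta\le s_0$, Lemma 1 applies, and $1\le R_0'\le R_0$. Define
$$
E=e^{z_\lambda+\delta z_h}-e^{z_\lambda-\delta z_h},\qquad 
I_j=\int_{|a|_\infty\le s_0}q_j(a)e^{a\cdot z_f}da,\qquad 
J_j=\int_{|s|\le s_0}\omega_{R_j'}(s)e^{sz_h}ds.
$$
Under $Y_{\mathbf B}$, the image of $P_{0,\delta}-P_{0,-\delta}$ has Fourier transform $E$, and the image of $\nu_j$ has transform $EI_jJ_j$. By (9),
$$
|E|\le2e^{-7D/8},\qquad |I_j|\le Ce^{D/4},\qquad |J_j|+1\le Ce^{D/8}.
$$

Suppose first that $|x'|\le C_0\delta|x|_\infty$. The partial sums of the $I_j$ telescope and tend to one by Lemma 2. Thus
$$
E-\sum_jEI_jJ_j=E\sum_jI_j(1-J_j).
$$
If $|x|_\infty\ge2R_j$, Lemma 2 bounds $I_j$. Otherwise $|x'|\le R_j'$, and Lemma 2 bounds $1-J_j$. In either case,
$$
|EI_j(1-J_j)|\le C_m(R_j')^{-m}(1+D)^me^{-D/2}\le C_m(R_j')^{-m}.
$$
The sum over $j$ is at most $C_m(\delta\sqrt L)^{-m}$.

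Suppose next that $D\ge c_0L\delta$. Then $|EI_jJ_j|$ is bounded by $Ce^{-D/2}$, and also by $C2^{-j}$ because of Lemma 3. Taking the geometric mean and summing gives
$$
|E|+\sum_j|EI_jJ_j|\le Ce^{-c_0L\delta/4}.
$$

Since $\delta\sqrt L=c_*\sqrt\eta\,L^{1/4}$ and $m$ is arbitrary, (10) shows that the characteristic functions satisfy
$$
\zeta_L:=\sup_{\|\mathbf B-\mathbf B^*\|\le2\delta}\ \sup_\xi|\hat F^+_{\mathbf B}(\xi)-\hat F^-_{\mathbf B}(\xi)|=O(L^{-m})\quad\text{for every }m.
$$

*Prokhorov distance.* Choose $C_2$ so that $M>C_2L$ has probability at most $e^{-L}$ for every Poisson stream with intensity bounded by $2\Omega$. Then
$$
|\nu|(M>C_2L)\le C\sum_j\min(e^{-L},2^{-j})\le Ce^{-L/2}.
$$
As $|Y_{\mathbf B}|\le CM$, both $F^\pm_{\mathbf B}$ put mass at most $Ce^{-L/2}$ outside a ball of radius $CL$.

Let $\alpha=L^{-A}$, let $G$ be a Borel set, and let $G_0$ be its intersection with that ball. Convolve the indicator of the $\alpha/2$-neighborhood of $G_0$ with a smooth mollifier of radius $\alpha/2$. This gives a function $u$ with $\mathbf 1_{G_0}\le u\le\mathbf 1_{G^\alpha}$ and $\|\hat u\|_1\le C(L/\alpha)^p$, where $G^\alpha$ is the $\alpha$-neighborhood of $G$. By Fourier inversion,
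$$
F^+_{\mathbf B}(G)\le F^-_{\mathbf B}(G^\alpha)+C(L/\alpha)^p\zeta_L+Ce^{-L/2}\le F^-_{\mathbf B}(G^\alpha)+\alpha
$$
for large $L$. The same holds with the signs exchanged. ∎

## 8 Proof of Theorem 1

**Part (i).** Suppose $\mathcal C$ is $\delta$-accurate with tolerance $L^{-A}$, with $\delta$ as in Proposition 1. Under the truth $\mathbf B^+$, present the exact family $F^+_{\mathbf B}$. Under the truth $\mathbf B^-$, present $F^+_{\mathbf B}$ when $\|\mathbf B-\mathbf B^*\|\le2\delta$ and $F^-_{\mathbf B}$ otherwise. Proposition 1 allows this.

The open balls of radius $\delta$ about $\mathbf B^+$ and $\mathbf B^-$ are disjoint, and the two objective functions agree on both. Accuracy gives a point in the first ball that strictly beats the whole second ball. It also gives a point in the second ball that strictly beats the whole first ball. This is a contradiction.

**Part (ii).** For $y=(y_0,\dots,y_K)$, let $\ell_k(y)=y_k/L-\int\lambda_{B_k}$ and $E_k=\{y:\ell_k>\ell_j\text{ for all }j\ne k\}$. Define
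$$
\mathcal C(\mathbf B,F)=\sum_k\operatorname{median}_F(\ell_k\mid E_k),
$$
with value $-\infty$ if some $F(E_k)=0$.

The $B_k^*$ are distinct by Assumption 1. For small $\mathcal U$, the gaps $\mu(B_k^0,B_k)-\mu(B_k^0,B_j)$ with $j\ne k$ are therefore bounded below by a positive constant, for all $\mathbf B^0,\mathbf B\in\mathcal U$. So are the variances $\sigma_k^2=\int\lambda_{B_k^0}\log^2\lambda_{B_k}$.

By Chebyshev's inequality, a stream of class $k$ satisfies $\ell_k\ge\ell_j+c$ for all $j\ne k$ with probability $1-O(1/L)$. The Berry–Esseen theorem applies to $\ell_k$, which averages $L$ independent periods. Moving $y$ by $\alpha_L$ changes each $\ell_j$ by at most $\alpha_L/L$. Hence, uniformly in the parameters, in $Q$ and in $t\in(-\infty,\infty]$,
$$
\Big|\tilde F_{\mathbf B}\Big(E_k\cap\{\ell_k\le\mu(B_k^0,B_k)+t\sigma_k/\sqrt L\}\Big)-\pi_k\Phi(t)\Big|\le\eta+o(1).
$$
For small $\eta$ and large $L$, the $k$th conditional median is thus within $C\eta/\sqrt L$ of $\mu(B_k^0,B_k)$. By (1), the criterion at $\mathbf B^0$ exceeds that at $\mathbf B$ by at least $c\|\mathbf B-\mathbf B^0\|^2-C\eta/\sqrt L$. This proves the claim. ∎

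## 9 Proof of Theorem 2 and Theorem 3

Here $K=1$ and $\epsilon=L^{-1/4}$. Outside Lemma 4, constants may also depend on $\eta$, $\phi$, $\rho_0$ and the fixed radii. Given the truth $B^0$, write
$$
X(B;S)=\sqrt L\,\{\ell(B;S)-\mu(B^0,B)\}.
$$
For a stream $S$ and an intensity $\lambda'$, let
$$
W=L^{-1/2}\sup_t\Big|\#\{t_i\le t\}-L\int_0^t\lambda'\Big|.
$$
Integration by parts gives, for $u\in C^1$,
$$
\Big|\frac1L\sum_iu(t_i)-\int u\lambda'\Big|\le\big(\|u\|_\infty+T\|u'\|_\infty\big)\frac W{\sqrt L}. \tag{11}
$$
The *regular stream* of a positive intensity $\lambda'$ has an event whenever $L\int_0^t\lambda'$ reaches a positive integer. For this stream, the right side of (11) is $O(1/L)$. For an inlier $S_n$, let $W_n$ denote $W$ with $\lambda'=\lambda_{B^0}$.

**Lemma 4.** Let $L,N\to\infty$, $B^0\to B^*$ and $r_L\to0$.

(a) We have $\mathbb EW_n^2\le C$ and $\sup_{B\in\Theta}|X(B;S_n)|\le CW_n$. If $\log N=o(L)$, then $\max_nW_n\le C\sqrt{\log N}$ with probability tending to one.

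(b) The empirical distribution function of $X(B;S_n)$ over the inliers converges in probability to $\Phi(t/\sigma)$, uniformly in $t$ and in $\|B-B^0\|\le r_L$.

**Proof of Lemma 4.** Doob's inequalities for the compensated Poisson process give $\mathbb EW_n^2\le C$ and $\mathbb P(W_n>t)\le2e^{-ct^2}$ for $t\le\sqrt L$. Together with (11) and a union bound, this proves (a).

At $B=B^0$, statement (b) follows from the Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz inequalities. By (11), $|X(B;S_n)-X(B^0;S_n)|\le Cr_LW_n$ throughout the ball. The fraction of inliers for which this bound exceeds $\sqrt{r_L}$ tends to zero in probability. Continuity of $\Phi$ gives (b). ∎

**Lemma 5.** Let $0<R<R_1$, $B^0=B^*+O(\epsilon)$ and $\|\bar B-B^0\|_*=R_1\epsilon$. Define
$$
U_0=\{\|B-B^0\|_*\le R\epsilon\},\qquad U_1=\{\|B-\bar B\|_*\le(R_1-R)\epsilon/4\}.
$$
For large $L$ there is a deterministic stream $S_o$ with $X(B;S_o)\le-cL^{1/4}$ on $U_0$ and $X(B;S_o)\ge cL^{1/4}$ on $U_1$.

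**Proof of Lemma 5.** The functions $\log\lambda,\kappa_1/\lambda,\dots,\kappa_H/\lambda$ are linearly independent. Otherwise $\log\lambda$ would be rational on a knot interval where $\lambda$ is a nonconstant polynomial. This is impossible, because $\lambda'/\lambda$ has a complex pole with nonzero residue and the derivative of a rational function has none.

Let $u=(\bar B-B^0)/(R_1\epsilon)$ and $B^\dagger=B^0+\frac12(R+R_1)\epsilon u$. The Gram matrix of the above functions stays uniformly invertible when $\log\lambda$ is replaced by $\log\lambda_{B^\dagger}$. Hence there is a uniformly bounded function $w$ with
$$
\int w\log\lambda_{B^\dagger}=0,\qquad \int w\lambda_{u'}/\lambda=\langle u,u'\rangle_*\quad\text{for all }u'\in\mathbb R^H.
$$
On $U_0\cup U_1$, Taylor's formula gives $\int w\log\lambda_B=\langle u,B-B^\dagger\rangle_*+O(\epsilon^2)$.

Let $S_o$ be the regular stream of $\lambda_{B^0}+s_1w$, where the constant $s_1>0$ is small enough to keep this intensity positive. Then
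$$
X(B;S_o)=s_1\sqrt L\,\langle u,B-B^\dagger\rangle_*+O(1).
$$
The inner product is at most $-(R_1-R)\epsilon/2$ on $U_0$ and at least $(R_1-R)\epsilon/4$ on $U_1$. ∎

**Proof of Theorem 2.** We first find the parameter that the criterion favors on a fixed reference sample, and then place the truth away from it.

Choose $R_1>R$ such that $R_2=R_1+(R_1-R)/4<2\sqrt{\beta_*}$. Put $d=R_2^2/2<2\beta_*$. By (5),
$$
2\gamma:=\eta-(1-\eta)\{2\Phi(d/2\sigma)-1\}>0.
$$
Consequently, for all $t$,
$$
(1-\eta)\Phi\big((t+d)/\sigma\big)+2\gamma\le\eta+(1-\eta)\Phi(t/\sigma). \tag{12}
$$
Choose $\Lambda$ with $\sqrt{\log N}=o(\Lambda)$ and $\Lambda=o(L^{1/4})$. Let $G(t)$ equal zero for $t<-\Lambda$, one for $t\ge\Lambda$, and $(1-\eta)\Phi((t+d)/\sigma)+\gamma$ in between. Then $\lfloor NG\rfloor/N$ is the empirical distribution function of some $y^{\rm ref}\in\mathbb R^N$.

Let $e(B)=\mu(B,B)$. We regard the criterion as a function of the rescaled values $y_n(B)=\sqrt L\{\ell(B;S_n)-e(B^*)\}$.

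The gradient $\nabla e(B^*)=(\int\kappa_l\log\lambda)_l$ is nonzero. Otherwise $\int(\lambda-1)\log\lambda=0$, which forces $\lambda\equiv1$. So there is a smooth curve $B(s)$ with $B(0)=B^*$, $\|B'(0)\|_*=1$ and $e(B(s))=e(B^*)$. Let $\Gamma=\{B(s):|s|\le2R_1\epsilon\}$, and let $\mathcal V$ be its closed $R_1\epsilon$-neighborhood.

Take a convergent sequence $\bar B_m\to\bar B$ in $\mathcal V$ along which $\mathcal C(\cdot\,;y^{\rm ref})$ tends to its supremum over $\mathcal V$. If the supremum is attained, take the sequence constant. Some point of $\Gamma$ is within $R_1\epsilon$ of $\bar B$. The endpoints of $\Gamma$ are $(4+o(1))R_1\epsilon$ apart, so one of them is farther than $R_1\epsilon$ from $\bar B$. By continuity, some $B^0\in\Gamma$ is at distance exactly $R_1\epsilon$. Take it as the truth, and let every outlier be the stream of Lemma 5.

Since $e(B^0)=e(B^*)$,
$$
y_n(B)=X(B;S_n)-\sqrt L\,\Delta(B^0,B).
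$$
By (6), $0\le\sqrt L\,\Delta(B^0,B)\le d+o(1)$ on $U_0\cup U_1$. Let $\hat G_B$ be the empirical distribution function of all $N$ values $y_n(B)$. By Lemmas 4 and 5, with probability tending to one, the following hold simultaneously.

- On $U_0\cup U_1$, all inlier values lie in $(-\Lambda,\Lambda)$.
- On $U_0$, the outlier values lie below $-\Lambda$, and $\hat G_B(t)\ge\eta+(1-\eta)\Phi(t/\sigma)-\gamma/2$ for $t\ge-\Lambda$.
- On $U_1$, the outlier values lie above $\Lambda$, and $\hat G_B(t)\le(1-\eta)\Phi((t+d)/\sigma)+\gamma/2$ for $t<\Lambda$.

By (12), for large $N$ we have $\hat G_B\ge\lfloor NG\rfloor/N$ everywhere when $B\in U_0$, and the reverse inequality when $B\in U_1$. These inequalities order the sorted vectors. Symmetry and monotonicity give
$$
\mathcal C(B;y(B))\le\mathcal C(B;y^{\rm ref})\ \text{ on }U_0,\qquad 
\mathcal C(B;y(B))\ge\mathcal C(B;y^{\rm ref})\ \text{ on }U_1.
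$$
Finally, $U_0\subset\mathcal V$. For each $B\in U_0$, all large $m$ satisfy $\bar B_m\in U_1$ and $\mathcal C(\bar B_m;y^{\rm ref})\ge\mathcal C(B;y^{\rm ref})$. Thus every point of $U_0$ is matched or beaten by a point of $U_1$. Since $U_1$ is disjoint from $U_0$, the criterion does not locate $B^0$ within $R\epsilon$. ∎

**Proof of Theorem 3.** Put $\hat\beta(B)=\sqrt L\{\hat\mu_\phi(B)-\mu(B^0,B)\}$. It is the supremum of those $\beta$ for which the nonincreasing function
$$
\Psi_B(\beta)=\frac1N\sum_n\phi\Big(\frac\rho{\sqrt L}\{X(B;S_n)-\beta\}\Big)
$$
is nonnegative. The outliers contribute at most $\eta\phi_\infty$ in absolute value. Also,
$$
\sqrt L\{\hat\mu_\phi(B^0)-\hat\mu_\phi(B)\}=\sqrt L\,\Delta(B^0,B)+\hat\beta(B^0)-\hat\beta(B). \tag{13}
$$
All statements below hold with probability tending to one.

*Part (i).* Since $\eta<1/2$, we can choose $\iota>0$ with $(1-\eta-\iota)(1-\iota)>\eta+\iota$. By Lemma 4(a) and the law of large numbers, there is $C_3$ such that at most $\iota N$ inliers have $\sup_B|X(B;S_n)|>C_3$. Choose $t$ with $\phi(\rho_0t/2)>(1-\iota)\phi_\infty$. Then
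$$
\Psi_B(C_3+t)<0<\Psi_B(-C_3-t)\qquad\text{for all }B\in\Theta,
$$
so $\hat\beta$ is uniformly bounded. By (1) and (13), $B^0$ strictly beats every point outside a ball of radius $C\epsilon$.

Inside that ball, Lemma 4(b) and the bounded variation of $\phi$ show that the inliers contribute
$$
-(1-\eta)\,\mathbb E\,\phi\big(\rho_0(\beta+\sigma Z)\big)+o_P(1) \tag{14}
$$
to $\Psi_B(\beta)$, uniformly in $B$, for each fixed $\beta$. The expectation is strictly increasing in $\beta$, so (8) gives $|\hat\beta(B)|\le\beta_\phi+o_P(1)$. When $\|B-B^0\|_*\ge R\epsilon$, the quantity in (13) is therefore at least $R^2/2-2\beta_\phi-o_P(1)$, which is positive.

*Part (ii).* Choose $R<R_1<2\sqrt{\beta_\phi}$ and any $\bar B$ at distance $R_1\epsilon$ from $B^*$, and use the outliers of Lemma 5. For fixed $\beta$, they contribute $-\eta\phi_\infty+o(1)$ on $U_0$ and $\eta\phi_\infty+o(1)$ at $\bar B$. By (14), $\hat\beta=-\beta_\phi+o_P(1)$ uniformly on $U_0$, and $\hat\beta(\bar B)=\beta_\phi+o_P(1)$. Hence
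$$
\sqrt L\Big\{\hat\mu_\phi(\bar B)-\sup_{U_0}\hat\mu_\phi\Big\}\ge2\beta_\phi-R_1^2/2-o_P(1)>0. \qquad ∎
$$

## 10 Proof of Theorem 4

Take $v$ and $h$ from Section 3.1. Since $\int h\log\lambda=0$, there is $C_4$ with $|\int h\log\lambda_B|\le C_4\|B-B^*\|$. Put $s=1/(2C_4\rho r)$, which tends to zero. Let every outlier be the regular stream $S_o$ of $\lambda+sh$. All estimates below are uniform over $\|B-B^*\|\le r$ and hold with probability tending to one.

First we show that the outliers keep a large weight. By (11),
$$
\rho\,|\ell(B;S_o)-\mu(B^*,B)|\le\tfrac12+O(\rho/L)\le1.
$$
Evaluate the sum in (7) at $m=\mu(B^*,B)\mp1/\rho$. By Lemma 4(b), its average over the inliers is $\pm\mathbb E\,\phi(1+\rho\sigma Z/\sqrt L)+o_P(1)$. This expectation is bounded away from zero because $\rho=O(\sqrt L)$. The outlier terms have the same sign or vanish. Thus $\rho|\hat\mu_\phi(B)-\mu(B^*,B)|\le1$.

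It follows that the weights $w_n=\phi'(\rho\{\ell(B;S_n)-\hat\mu_\phi(B)\})\in[0,1]$ are at least $0.6$ for the outliers. Their sum is positive, so the implicit function theorem gives
$$
\partial_v\hat\mu_\phi(B)=\frac{N^{-1}\sum_nw_n\,\partial_v\ell(B;S_n)}{N^{-1}\sum_nw_n},\qquad 
\partial_v\ell(B;S)=\frac1L\sum_i\frac{h(t_i)}{\lambda_B(t_i)}-\int h.
$$

By (11), an inlier satisfies $|\partial_v\ell(B;S_n)|\le Cr+CW_n/\sqrt L$. An outlier satisfies
$$
\partial_v\ell(B;S_o)\ge s\int h^2/\lambda_B-Cr-C/L.
$$
The average of the $W_n$ is $O_P(1)$, and $L^{-1/2}=o(r)$. The numerator is therefore at least
$$
c\eta s-Cr=\Big(\frac{c}{2C_4c'^2}-C\Big)r.
$$
For $c'$ small enough, depending only on the model, this is at least $r$. The denominator is at most one and $v$ is a unit vector, so $\|\nabla\hat\mu_\phi(B)\|\ge r$. ∎
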